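# The Spectrum of the H-matrix for Entropic Optimal Transport between Random Point Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order optimization of the entropic optimal transport distance requires solving a linear system whose matrix $\mathbf H$ is built from the optimal coupling. Li, Lu, Tao and Ye bounded the condition number of $\mathbf H$ in terms of a spectral gap of the coupling. They evaluated this gap for equally spaced points on a circle and left the case of random data open. We determine every eigenvalue of $\mathbf H$, up to constant factors, for the quadratic cost and samples from two possibly different positive Hölder densities on arbitrary convex bodies in $\mathbb R^d$. For clouds of $N$ points and regularization strength $C(\log N/N)^{2/d}\le\epsilon\le1$, with high probability the $\ell$-th smallest positive eigenvalue has order $N^{-1}\min\{1,\epsilon\ell^{2/d}\}$. In particular, the condition number has order $1/\epsilon$. The range of $\epsilon$ is optimal up to one logarithmic factor. When the population transport map is bi-Lipschitz, we also find the limiting constants.

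## 1 Introduction

Entropic optimal transport (EOT) is a standard loss for fitting one point cloud to another when no correspondence is known, as in shuffled regression and registration. For points $x_1,\dots,x_M$ and $y_1,\dots,y_N$ in $\mathbb R^d$ with positive probability weights $\mu$ and $\nu$, the loss is

$$
\mathrm{OT}_\epsilon=\min_{\Pi\ge0,\ \Pi\mathbb 1=\mu,\ \Pi^\top\mathbb 1=\nu}\ \sum_{i,j}|x_i-y_j|^2\,\Pi_{ij}+\epsilon\,\mathrm{KL}(\Pi,\mu\otimes\nu).
$$

From now on, $\Pi$ denotes the minimizer. Li, Lu, Tao and Ye [1] showed that the Hessian of $\mathrm{OT}_\epsilon$ with respect to the source points is

$$
\mathcal T=\frac1\epsilon\,\mathcal R^\top\mathbf H^\dagger\mathcal R+\mathcal E,
\qquad
\mathbf H=\begin{bmatrix}\operatorname{diag}(\Pi\mathbb 1)&\Pi\\ \Pi^\top&\operatorname{diag}(\Pi^\top\mathbb 1)\end{bmatrix},
\tag{1}
$$

where $\mathcal R$ and $\mathcal E$ are explicit and the columns of $\mathcal R$ lie in the range of $\mathbf H$. The eigenvalues of $\mathbf H$ satisfy $\lambda_1\ge\dots\ge\lambda_{M+N-1}>\lambda_{M+N}=0$. The stability and cost of the linear solve depend on the condition number $\kappa(\mathbf H)=\lambda_1/\lambda_{M+N-1}$.

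The main spectral theorem of [1] states that, for uniform weights,

$$
\frac{(M+N)^2}{2M^2N^2(\sigma_1^2-\sigma_2^2)}\le\kappa(\mathbf H)\le\frac{(M+N)^2}{M^2N^2(\sigma_1^2-\sigma_2^2)},
\tag{2}
$$

where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $\Pi$. The gap $\sigma_1^2-\sigma_2^2$ is itself unknown, so (2) does not say how $\kappa(\mathbf H)$ depends on $\epsilon$, $M$ and $N$. In [1], this dependence is derived for equally spaced points on a circle transported to themselves. Random data are examined numerically and proposed as a problem for future work.

We solve this problem above the connectivity scale of the samples. The paper makes three contributions.

- *Sharp bounds for all eigenvalues.* Consider random clouds of sizes $M\le N$ drawn from positive Hölder densities on convex bodies. Our main result, Theorem 4.4, shows that with high probability
$$
\lambda_{M+N-\ell}(\mathbf H)\asymp\frac{\min\{1,\epsilon\ell^{2/d}\}}{N}\quad(1\le\ell<N),\qquad \kappa(\mathbf H)\asymp\frac{N}{M\epsilon},
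$$
simultaneously for all $C(\log M/M)^{2/d}\le\epsilon\le1$. The two distributions may differ, their supports may have corners, and the transport map between them need not be Lipschitz.

- *Exact limits.* If that map is bi-Lipschitz, Theorem 4.5 identifies the limiting constants. For uniform samples of equal size in the unit square, which is the random experiment of [1], it gives $\epsilon\,\kappa(\mathbf H)\to8/\pi^2$.

- *Guarantees for computing the Hessian.* The bounds survive early stopping of the Sinkhorn algorithm under a condition on the marginals alone. They also show when the truncated SVD used in [1] is exact, and how many conjugate gradient steps suffice.

### 1.1 Outline

Section 2 introduces the coupling kernel and the only property of random samples that we use. Section 3 discusses earlier work and proves a sharp upper bound on the kernel. Section 4 derives the spectral results, and Section 5 applies them to the Hessian. Three proofs are deferred to the appendices.

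## 2 Entropic Transport between Point Clouds

Let $\Omega,\Omega'\subset\mathbb R^d$ be convex bodies, that is, compact convex sets with nonempty interior. Let $\rho,\rho'$ be probability densities on them that are positive and $\alpha$-Hölder continuous up to the boundary. We use the same letters for the corresponding measures.

We assume $x_i\in\Omega$, $y_j\in\Omega'$ and $0<\epsilon\le1$, and we regard $\mu$, $\nu$ and $\Pi$ as discrete measures. Positive constants $c,C$ depend only on $d,\Omega,\Omega',\rho,\rho'$ and may change from line to line. The notation $A\asymp B$ means $cB\le A\le CB$.

### 2.1 The coupling kernel

Set $\tau=\epsilon/2$. After the terms $|x_i|^2$ and $|y_j|^2$ are absorbed into the dual potentials, the optimal coupling takes the form

$$
\Pi_{ij}=\mu_i\nu_j\,k(x_i,y_j),\qquad k(x,y)=\exp\frac{\langle x,y\rangle-\varphi(x)-\psi(y)}{\tau}.
$$

We extend $\varphi$ and $\psi$ from the data points to $\mathbb R^d$ by requiring

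$$
\int k(x,\cdot)\,d\nu=1,\qquad \int k(\cdot,y)\,d\mu=1\qquad\text{for all }x,y\in\mathbb R^d.
\tag{3}
$$

Both extensions are log-sum-exp functions, so they are smooth and convex.

Write $\mathbb E_x$, $\operatorname{Var}_x$ and $\operatorname{Cov}_x$ for moments under the probability vector $(\nu_jk(x,y_j))_{j=1}^N$. Differentiating (3) gives, for $v\in\mathbb R^N$,

$$
\nabla\varphi(x)=\mathbb E_xy\in\Omega',\qquad \nabla^2\varphi(x)=\frac{\operatorname{Cov}_x(y)}\tau,\qquad \nabla_x\mathbb E_xv=\frac{\operatorname{Cov}_x(y,v)}\tau .
\tag{4}
$$

Likewise $\nabla\psi\in\Omega$. Along each line in the $i$-th coordinate direction, $\partial_i\varphi$ is monotone and bounded. Fubini's theorem therefore yields

$$
\int_\Omega\operatorname{tr}\nabla^2\varphi\,dx\le C.
\tag{5}
$$

### 2.2 Equidistributed clouds

The kernel depends on the whole sample, but its superlevel sets in either variable are convex. We therefore control the sample on all convex sets at once.

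**Definition 2.1.** A probability measure $\mu$ on $\Omega$ is *$\eta$-equidistributed* with respect to $\rho$ if, for every compact convex $K\subset\Omega$ and every $t\in(0,1]$,

$$
|\mu(K)-\rho(K)|\le t\rho(K)+t^{-d-1}\eta .
$$

**Lemma 2.2.** *The empirical measure of $n\ge2$ independent samples from $\rho$ is $\eta$-equidistributed with $\eta=C\log n/n$, with probability at least $1-n^{-2}$.*

The proof is in Appendix A.1. Suppose that $\mu$ is $\eta$-equidistributed, and let $F\ge0$ be a bounded function on $\Omega$ with compact convex superlevel sets. Integrating over the levels gives

$$
\Big|\int F\,d\mu-\int F\,d\rho\Big|\le t\int F\,d\rho+t^{-d-1}\eta\,\sup F .
\tag{6}
$$

Taking $t=1/2$ in the definition gives

$$
\mu(K)\ge\rho(K)/4\qquad\text{whenever }\rho(K)\ge2^{d+3}\eta .
\tag{7}
$$

**Assumption 2.3.** The measures $\mu$ and $\nu$ are $\eta$-equidistributed with respect to $\rho$ and $\rho'$, and $0<\eta\le c_0\tau^{d/2}$.

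Here $c_0$ is a small constant, which we decrease finitely many times. The constants $c,C$ in the estimates derived from this assumption are unaffected when $c_0$ decreases. By convexity, $\rho(B(z,r))\ge cr^d$ for $z\in\Omega$ and $r\le1$. Hence (7) and Assumption 2.3 imply

$$
\mu(B(z,r))\ge cr^d\qquad(z\in\Omega,\ \sqrt\tau\le r\le1).
\tag{8}
$$

## 3 An Upper Bound for the Coupling Kernel

This section proves that $k\le C\epsilon^{-d/2}$ up to the boundary. This estimate is what permits us to replace sums over a cloud by integrals in Section 4.

### 3.1 Previous approaches to the spectrum

For arbitrary bounded clouds, contraction in Hilbert's projective metric [2] bounds the normalized gap below by $e^{-C/\epsilon}$. When one marginal has a density bounded above and below on a convex body, Delalande [3, Theorem 3.2] obtains a lower bound of order $\epsilon$. His argument builds on the use of the Brascamp–Lieb inequality by Delalande and Mérigot [4], and it was developed into Sinkhorn convergence rates in [5]. These results require a continuous marginal. For empirical marginals, Stromme [6] obtains polynomial bounds through a random geometric graph of radius of order $\epsilon$. That approach needs at least of order $\epsilon^{-d}$ points, whereas we need only of order $\epsilon^{-d/2}\log(2/\epsilon)$.

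When a cloud is transported to itself, $N\Pi$ is a doubly stochastic Gaussian affinity matrix. In that case, Wormell and Reich [7] prove spectral convergence on the torus, and Cheng and Landa [8] prove pointwise convergence on manifolds. Xu [9] studies the corresponding population Dirichlet form. The small eigenvalues of $\mathbf H$ also motivate the algorithms in [10, 11]. We know of no earlier result that gives the order of the whole spectrum for samples from two different distributions.

The argument below is inspired by the monotonicity formula of Collins and Tong [12] for unregularized transport between densities on convex domains. Their proof uses the linearized Monge–Ampère equation. We use a first-order dilation inequality, which tolerates both the entropy and the discreteness of the marginals.

### 3.2 Iteration over scales

Let $m=\max_{\Omega\times\Omega'}k$ and $D(x,y)=\tau\log(m/k(x,y))$. By (4), the function $D$ is $C$-Lipschitz on $\Omega\times\Omega'$, and its minimum there is zero.

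**Theorem 3.1 (Kernel bound).** *Under Assumption 2.3, $m\le C\tau^{-d/2}$.*

The proof uses a rough localization lemma, proved in Appendix A.2. Let $T:\Omega\to\Omega'$ be the Brenier map from $\rho$ to $\rho'$, and let $S=T^{-1}$.

**Lemma 3.2.** *There is a constant $\beta_0>0$ such that, under Assumption 2.3,*

$$
|x-Sy|+|y-Tx|\le C\,(D(x,y)+\tau)^{\beta_0}\qquad\text{on }\Omega\times\Omega'.
$$

**Proof of Theorem 3.1.** Translate the two domains separately so that $k(0,0)=m$, with $0\in\Omega$ and $0\in\Omega'$. This changes $\varphi$ and $\psi$ only by translations and affine terms. Put $a(x)=D(x,0)$ and $b(y)=D(0,y)$. These functions are convex, nonnegative on their domains, and zero at the origin. They satisfy

$$
\tau\log\frac{k(x,y)}m=\langle x,y\rangle-a(x)-b(y),\qquad \nabla a(x)=\mathbb E_xy .
\tag{9}
$$

Applying Lemma 3.2 at $(x,0)$, $(0,y)$ and $(0,0)$ gives

$$
|x|\le C(a(x)+\tau)^{\beta_0},\qquad |y|\le C(b(y)+\tau)^{\beta_0}.
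\tag{10}
$$

For $h\in[\tau,1]$, define

$$
Z(h)=\int e^{-a/h}\,d\rho+\int e^{-b/h}\,d\rho',\qquad \Theta(h)=h^{-d/2}Z(h),\qquad\theta=\tau/h .
$$

Since $a$ is Lipschitz, $Z(h)\ge ch^d$. Call $h$ *admissible* if $\eta\le c_1\theta^{d/2}Z(h)$, where $c_1\le1$ is fixed in Step 1. We will show that $\Theta$ loses only a bounded factor as $h$ decreases to order $\tau$.

*Step 1: relating $m$ to $Z(h)$.* We claim that every admissible $h$ satisfies

$$
\log(3mZ(h))\le C\theta^{-1/2}.
\tag{11}
$$

By symmetry, assume $\int e^{-a/h}d\rho\ge Z(h)/2$. Let $s=\sqrt{\tau h}$ and $K=\{x\in\Omega:a(x)\le s\}$. Convexity shows that the volume of $\{x\in\Omega:a(x)\le r\}$ is at most $\max\{1,r/s\}^d|K|$. Integrating over the levels gives $Z(h)\le C\theta^{-d/2}\rho(K)$.

If $c_1$ is small enough, (7) therefore applies to $K$. By (3),

$$
1=m\int e^{-a/\tau}d\mu\ge m\,e^{-s/\tau}\mu(K)\ge c\,m\,e^{-\theta^{-1/2}}\theta^{d/2}Z(h),
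$$

which proves (11).

*Step 2: a dilation inequality.* Let $h$ be admissible. Suppose that $0\le F\le1$ has compact convex superlevel sets and $\int F\,d\rho\le Z(h)$. Then (6), with $t=\theta^{d/(2d+4)}\le\theta^{1/6}$, gives

$$
\Big|\int F\,d\mu-\int F\,d\rho\Big|\le2\theta^{1/6}Z(h).
\tag{12}
$$

The same holds for $\nu$ and $\rho'$. In particular, $\int e^{-b/h}d\nu\le3Z(h)$, and Jensen's inequality gives

$$
\log(3Z(h))\ge\log\mathbb E_x\big[e^{-b/h}/k\big]\ge-\mathbb E_xb/h-\mathbb E_x\log k .
$$

Together with (11), this yields $\tau\,\mathbb E_x\log(k/m)\ge-\theta\,\mathbb E_xb-Ch\theta^{1/2}$. For $\delta\in(0,1]$, convexity of $a$ and (9) now imply

$$
a((1+\delta)x)\ge a(x)+\delta\,\mathbb E_x\langle x,y\rangle\ge(1+\delta)a(x)+\delta(1-\theta)\mathbb E_xb-C\delta h\theta^{1/2}.
$$

Set

$$
r=1+2\delta-\delta\theta,\qquad h'=h/r,\qquad p=(1+\delta)/r\in(0,1].
$$

Let $F(x)=e^{-a((1+\delta)x)/h}\,\mathbf 1_\Omega((1+\delta)x)$, and define $G(y)$ in the same way from $b$ and $\Omega'$. By convexity of the exponential,

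$$
F(x)\le e^{C\delta\theta^{1/2}}\Big(p\,e^{-a(x)/h'}+(1-p)\,\mathbb E_xe^{-b/h'}\Big).
$$

Integrate against $\mu$, using $\int\mathbb E_x[\cdot]\,d\mu=\int\cdot\,d\nu$, and add the symmetric inequality for $G$. The result is

$$
\int F\,d\mu+\int G\,d\nu\le e^{C\delta\theta^{1/2}}\Big(\int e^{-a/h'}d\mu+\int e^{-b/h'}d\nu\Big).
\tag{13}
$$

All four integrands have compact convex superlevel sets and are bounded by $e^{-a/h}$ or $e^{-b/h}$. Thus (12) applies to each of them.

*Step 3: the loss in one step is quadratic in $\delta$.* A change of variables and the Hölder continuity of $\rho$ give

$$
\int F\,d\rho=(1+\delta)^{-d}\int_\Omega e^{-a(z)/h}\rho\Big(\frac z{1+\delta}\Big)dz\ge(1+\delta)^{-d}\int(1-C|z|^\alpha)\,e^{-a(z)/h}\,d\rho(z).
$$

Let $\beta=\min\{1/6,\alpha\beta_0/2\}$. Where $a\le\sqrt h$, (10) gives $|z|^\alpha\le Ch^\beta$. Elsewhere, $e^{-a/h}\le e^{-1/\sqrt h}\le Ch^\beta Z(h)$. The same estimates hold for $G$, so

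$$
\int F\,d\rho+\int G\,d\rho'\ge(1+\delta)^{-d}(1-Ch^\beta)Z(h).
\tag{14}
$$

Choose $\delta=\delta(h):=(h^\beta+(\tau/h)^\beta)^{1/2}$, and suppose that $\delta\le\delta_0$ for a small constant $\delta_0\le1$. Then $h^\beta\le\delta^2$, $\theta^{1/6}\le\delta^2$ and $\theta\le\theta^{1/2}\le\delta$. Combining (12)–(14), we get

$$
Z(h')\ge(1+\delta)^{-d}e^{-C\delta^2}Z(h).
$$

Since $r\ge(1+\delta)^2(1-2\delta^2)$, the first-order terms cancel in $\Theta$:

$$
\Theta(h')\ge e^{-C_1\delta(h)^2}\,\Theta(h).
\tag{15}
$$

*Step 4: summing the losses.* Fix constants $h_0\le1$ and $L\ge3$ such that $\delta(h)\le\delta_0$ whenever $L\tau\le h\le h_0$. If $L\tau>h_0$, then $\tau$ is bounded below. In that case (3) and $D\le C$ give $m\le e^{C/\tau}\le C$, and we are done.

Otherwise, iterate $h\mapsto h'$ from $h_0$ until $h<L\tau$. Each step has $1+\tau^{\beta/2}\le r\le3$, so the iteration stops at some $h_*\in[\tau,L\tau)$. At each step, $\log r\ge\delta(h)/2$ and $\delta(s)\ge\delta(h)/2$ for $s\in[h',h]$. Hence

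$$
\delta(h)^2\le4\int_{h'}^h\delta(s)\frac{ds}s,\qquad\text{while}\qquad\int_\tau^1\delta(s)\frac{ds}s\le\frac4\beta .
$$

As long as all earlier scales are admissible, (15) therefore shows that the current scale satisfies

$$
\Theta(h)\ge\Theta_*:=c\,h_0^{d/2}e^{-16C_1/\beta}.
$$

Take $c_0\le c_1\Theta_*$. Since $\theta^{d/2}Z(h)=\tau^{d/2}\Theta(h)$, the current scale is then admissible as well. By induction, $h_*$ is admissible and $Z(h_*)\ge\Theta_*\tau^{d/2}$. Applying (11) at $h_*$ gives $m\le C\tau^{-d/2}$. ∎

## 4 Spectral Analysis of the H-matrix

We first treat general weights, in a deterministic setting. We then specialize to random clouds with uniform weights and allow for early stopping. The last subsection shows that the conclusion fails slightly below our range of $\epsilon$.

### 4.1 Clouds with general weights

Let $0=\gamma_0\le\gamma_1\le\dots\le\gamma_{N-1}\le1$ be the eigenvalues of

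$$
I-\operatorname{diag}(\nu)^{-1}\Pi^\top\operatorname{diag}(\mu)^{-1}\Pi,
$$

which is the normalized Schur complement of $\mathbf H$. They are the min-max values of $\mathcal Q(v)/\|v\|_\nu^2$ on $\mathbb R^N$, where

$$
\mathcal Q(v)=\int\operatorname{Var}_x(v)\,d\mu(x),\qquad\|v\|_\nu^2=\sum_j\nu_jv_j^2 .
$$

**Theorem 4.1 (Spectrum for equidistributed clouds).** *Under Assumption 2.3,*

$$
\gamma_\ell\asymp\min\{1,\epsilon\ell^{2/d}\}\qquad\text{for all }1\le\ell\le N-1.
$$

The proof rests on two lemmas. The first replaces $\mu$ by $\rho$ while keeping the kernel fixed. Its error is relative, which matters because $\gamma_1$ is small. Define

$$
\widetilde{\mathcal Q}(v)=\int\operatorname{Var}_x(v)\,d\rho(x),\qquad\tilde\nu_j=\nu_j\int k(\cdot,y_j)\,d\rho,\qquad\omega=(\eta\tau^{-d/2})^{1/(d+2)},
$$

and let $\tilde\gamma_\ell$ be the min-max values of $\widetilde{\mathcal Q}(v)/\|v\|^2_{\tilde\nu}$.

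**Lemma 4.2.** *Under Assumption 2.3, uniformly in $j$, $v$ and $\ell$,*

$$
\tilde\nu_j=(1+O(\omega))\nu_j,\qquad\mathcal Q(v)=(1+O(\omega))\widetilde{\mathcal Q}(v),\qquad\gamma_\ell=(1+O(\omega))\tilde\gamma_\ell .
$$

*For $c_0$ small, all three factors lie in $[1/2,2]$.*

**Proof.** Fix $y\in\Omega'$ and let $F=k(\cdot,y)$, which is log-concave. By (3), Theorem 3.1 and (6) with $t=\omega$, we have $\int F\,d\rho=1+O(\omega)$. This proves the first claim.

Let $x_*$ maximize $F$ on $\Omega$. Log-concavity gives $F((x+x_*)/2)^2\ge F(x_*)F(x)$. Integrating over $\Omega$ shows that $\int F^2d\rho\ge cF(x_*)$, so $\sup_\Omega F^2\le Cm\int F^2d\rho$. A second application of (6) gives

$$
\int k(\cdot,y)^2\,d\mu=(1+O(\omega))\int k(\cdot,y)^2\,d\rho .
\tag{16}
$$

For two indices $j,j'$, let $\bar y=(y_j+y_{j'})/2$, which lies in $\Omega'$. The product $k(x,y_j)k(x,y_{j'})$ equals $k(x,\bar y)^2$ times a factor independent of $x$. Thus (16) applies to each of the nonnegative terms in

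$$
\operatorname{Var}_x(v)=\frac12\sum_{j,j'}\nu_j\nu_{j'}\,k(x,y_j)k(x,y_{j'})\,(v_j-v_{j'})^2 .
$$

This proves the second claim. The third follows from the min-max principle. ∎

The second lemma is a local version of the argument in [3, 4]. It pairs the Brascamp–Lieb and Cramér–Rao inequalities, a combination also used by Chewi and Pooladian [13]. The Brascamp–Lieb inequality [14] states that, for a probability density proportional to $e^{-V}$ on a convex body, with $V$ smooth and $\nabla^2V\succ0$, every smooth $u$ satisfies

$$
\operatorname{Var}(u)\le\mathbb E\langle(\nabla^2V)^{-1}\nabla u,\nabla u\rangle.
$$

**Lemma 4.3.** *Let Assumption 2.3 hold. Let $U\subset\Omega$ be a convex body, and suppose that $0\le\varphi-g\le h$ on $U$ for an affine function $g$ and some $h>0$. For $v\in\mathbb R^N$, put $u(x)=\mathbb E_xv$, and let $u_U$ be the mean of $u$ under the density proportional to $e^{-(\varphi-g)/h}$ on $U$. Then*

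$$
\int_U(u-u_U)^2\,d\rho\le\frac{Ch}\tau\int_U\operatorname{Var}_x(v)\,d\rho .
$$

**Proof.** Every hyperplane has $\nu$-mass at most $\eta<1$, so $\nabla^2\varphi\succ0$ by (4). The Cauchy–Schwarz inequality and (4) give

$$
\langle(\nabla^2\varphi)^{-1}\nabla u,\nabla u\rangle\le\operatorname{Var}_x(v)/\tau .
\tag{17}
$$

Apply the Brascamp–Lieb inequality with $V=(\varphi-g)/h$. On $U$, both $e^{-V}$ and $\rho$ lie between positive constants, which gives the claim. ∎

**Proof of Theorem 4.1.** *Lower bound.* We approximate $\varphi$ by a maximum of $\ell$ affine functions, following the classical construction of Dudley [15]. Cover $\Omega+\Omega'$ by at most $\ell$ cubes of diameter $r=C\ell^{-1/d}$. For each cube that meets the image of $\Omega$ under $x\mapsto x+\nabla\varphi(x)$, select a point $z\in\Omega$ mapped into it. Let $g_z$ be the tangent affine function of $\varphi$ at $z$.

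If $x$ and $z$ are mapped into the same cube, then

$$
0\le\varphi(x)-g_z(x)\le\langle x-z,\nabla\varphi(x)-\nabla\varphi(z)\rangle\le r^2/4=:h .
$$

The convex cells $U_z=\{x\in\Omega:g_z(x)=\max_{z'}g_{z'}(x)\}$ partition $\Omega$ up to null sets, and $0\le\varphi-g_z\le h$ on $U_z$. Discard the cells of zero volume.

The conditions $u_{U_z}=0$ define a subspace of $\mathbb R^N$ of codimension at most $\ell$. On this subspace, Lemma 4.3 gives

$$
\|v\|_{\tilde\nu}^2=\widetilde{\mathcal Q}(v)+\int u^2\,d\rho\le(1+Ch/\tau)\,\widetilde{\mathcal Q}(v).
$$

Hence $\tilde\gamma_\ell\ge c\min\{1,\tau\ell^{2/d}\}$, and Lemma 4.2 transfers this bound to $\gamma_\ell$.

*Upper bound.* Since $\gamma_\ell\le1$, we may assume $\tau\ell^{2/d}\le1$. Choose $2\ell$ disjoint balls $B(z_s,r)\subset\Omega'$ with $r=c\ell^{-1/d}$, and let $v_s(y)=(1-|y-z_s|/r)_+$. By (7) and Assumption 2.3, $\|v_s\|_\nu^2\ge c/\ell$. Thus the $v_s$ define $2\ell$ nonzero, $\nu$-orthogonal vectors.

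For any $y,y'$, at most two of the differences $v_s(y)-v_s(y')$ are nonzero, so

$$
\sum_s(v_s(y)-v_s(y'))^2\le2|y-y'|^2/r^2.
$$

By (4), (5) and Lemma 4.2, it follows that $\sum_s\mathcal Q(v_s)\le C\tau/r^2$. Ky Fan's trace principle now gives

$$
\ell\gamma_\ell\le\sum_{i=0}^{2\ell-1}\gamma_i\le\sum_s\frac{\mathcal Q(v_s)}{\|v_s\|_\nu^2}\le C\ell\,\tau\ell^{2/d}.\qquad∎
$$

### 4.2 Random clouds with uniform weights

In this subsection, $2\le M\le N$ and the weights are uniform. The $x_i$ are independent samples from $\rho$, and the $y_j$ are independent samples from $\rho'$. The two clouds may be independent of each other or dependent in any way.

**Theorem 4.4 (Eigenvalues and condition number of $\mathbf H$).** *There is a constant $C_0$ such that the following holds with probability at least $1-2M^{-2}$. For every $\epsilon\in[C_0(\log M/M)^{2/d},1]$, the $M$ largest eigenvalues of $\mathbf H$ lie in $[1/M,2/M]$, and*

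$$
\frac cN\min\{1,\epsilon\ell^{2/d}\}\le\lambda_{M+N-\ell}(\mathbf H)\le\frac CN\min\{1,\epsilon\ell^{2/d}\}\qquad(1\le\ell\le N-1).
\tag{18}
$$

*In particular,*

$$
\frac{cN}{M\epsilon}\le\kappa(\mathbf H)\le\frac{CN}{M\epsilon}.
\tag{19}
$$

**Proof.** By Lemma 2.2, with the stated probability both clouds are $\eta$-equidistributed with $\eta=C\log M/M$. For $C_0$ large, Assumption 2.3 then holds throughout the range of $\epsilon$.

As in [1], the singular value decomposition of $\Pi$ splits $\mathbf H$ into $N-M$ scalar blocks equal to $1/N$ and $M$ blocks

$$
\begin{bmatrix}1/M&\sigma_{\ell+1}\\ \sigma_{\ell+1}&1/N\end{bmatrix},\qquad\sigma_{\ell+1}^2=\frac{1-\gamma_\ell}{MN},\qquad0\le\ell<M.
$$

Also $\gamma_\ell=1$ for $\ell\ge M$. Consequently, for every $0\le\ell<N$, the eigenvalue $\lambda_{M+N-\ell}$ is the smaller root of

$$
\lambda^2-\frac{M+N}{MN}\,\lambda+\frac{\gamma_\ell}{MN}=0 .
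\tag{20}
$$

The remaining $M$ eigenvalues are larger roots of (20), which lie in $[1/M,1/M+1/N]$. The product of the two roots is $\gamma_\ell/(MN)$, so

$$
\frac{\gamma_\ell}{M+N}\le\lambda_{M+N-\ell}\le\frac{\gamma_\ell}N.
$$

Theorem 4.1 completes the proof. ∎

To identify the constants, suppose that $T$ is bi-Lipschitz. This holds on every convex body when $\rho=\rho'$, since $T$ is then the identity. It also holds whenever both boundaries are of class $C^{1,s}$ for some $s>0$, by [12, Theorem 1.2] applied to $T$ and to $S$.

Let $0=\Lambda_0<\Lambda_1\le\cdots$ be the eigenvalues, relative to $L^2(\rho)$, of the form

$$
\mathcal Q_0(u)=\int\langle(\nabla T)^{-1}\nabla u,\nabla u\rangle\,d\rho,\qquad u\in H^1(\operatorname{int}\Omega).
$$

This is the form of the linearized Monge–Ampère operator. Its appearance is consistent with Berman's continuum limit of the Sinkhorn algorithm [16].

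**Theorem 4.5 (Limit of the spectrum).** *Assume that $T$ is bi-Lipschitz. Let $M\to\infty$, with $N=N(M)\ge M$ and $\epsilon=\epsilon(M)\to0$ such that $M\epsilon^{d/2}/\log M\to\infty$. Then, almost surely, for every fixed $\ell\ge1$,*

$$
\frac{M+N}\epsilon\,\lambda_{M+N-\ell}(\mathbf H)\to\frac{\Lambda_\ell}2,\qquad\frac{MN}{(M+N)^2}\,\epsilon\,\kappa(\mathbf H)\to\frac2{\Lambda_1}.
$$

The proof is in Appendix B. When both distributions are uniform on $[0,1]^d$, we have $\Lambda_1=\pi^2$. For $M=N$, the theorem then gives $\lambda_{2N-1}\sim\pi^2\epsilon/(4N)$ and $\epsilon\,\kappa(\mathbf H)\to8/\pi^2$.

In practice, the Sinkhorn algorithm is stopped before convergence. The perturbation bound in [1] requires the iterate to be close to the unknown $\Pi$ in Frobenius norm. The next result needs only the marginal errors, which can be computed.

**Proposition 4.6 (Early stopping).** *Work on the event of Theorem 4.4, with $\epsilon$ in the stated range and $C_0$ large enough. Let $\widehat\Pi$ be a positive diagonal scaling of $(e^{-|x_i-y_j|^2/\epsilon})$ with total mass one. Suppose that its marginals satisfy*

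$$
|M\hat\mu_i-1|\le\vartheta,\qquad|N\hat\nu_j-1|\le\vartheta,\qquad\vartheta\le c\,\epsilon^{d/(2d+4)},
$$

*for a sufficiently small constant $c$. Then the H-matrix of $\widehat\Pi$ satisfies (18) and (19).*

**Proof.** For compact convex $K$,

$$
|\hat\mu(K)-\rho(K)|\le\vartheta\rho(K)+2|\mu(K)-\rho(K)|.
$$

The first term is at most $t\rho(K)/2$ if $\vartheta\le t/2$, and at most $(2/t)^{d+1}\vartheta^{d+2}$ otherwise. Bound the second term by Definition 2.1 with $t/4$ in place of $t$. It follows that $\hat\mu$ is $C(\eta+\vartheta^{d+2})$-equidistributed, and so is $\hat\nu$. Since $\widehat\Pi$ is the optimal coupling for its own marginals, Theorem 4.1 applies to its values $\hat\gamma_\ell$.

Multiply the H-matrix of $\widehat\Pi$ on both sides by $\operatorname{diag}(M\hat\mu,N\hat\nu)^{-1/2}$. This changes each eigenvalue by a factor $1+O(\vartheta)$. The new matrix has diagonal blocks $I/M$ and $I/N$, and its off-diagonal block has squared singular values $(1-\hat\gamma_\ell)/(MN)$. The computation in the proof of Theorem 4.4 now applies. ∎

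### 4.3 Ill-conditioning below the sampling scale

**Example 4.7 (A random cloud transported to itself).** Let $\rho'=\rho$, $M=N$ and $y_i=x_i$. With probability tending to one as $N\to\infty$, for all $\epsilon>0$,

$$
\kappa(\mathbf H)\ge\frac1N\exp\Big(\frac c\epsilon\Big(\frac{\log N}N\Big)^{2/d}\Big).
$$

If $\epsilon=o\big((\log N/N)^{2/d}/\log N\big)$, this bound exceeds every fixed power of $N/\epsilon$. Hence the lower endpoint for $\epsilon$ in Theorem 4.4 cannot be reduced by more than a factor of order $\log N$.

**Proof.** Choose $r=c(\log N/N)^{1/d}$ so that $\rho(B(x,2r))\le p:=\log N/(4N)$ for all $x$. Let $I_i$ indicate that $B(x_i,r)$ contains no other sample. For large $N$, we have $w:=\mathbb EI_1\ge(1-p)^N\ge N^{-1/3}$. Separating the event $|x_1-x_2|\le2r$ from its complement gives

$$
\mathbb EI_1I_2\le p+(1-p)^{-2}w^2=(1+o(1))w^2.
$$

Since $Nw\to\infty$, Chebyshev's inequality shows that some $I_i$ equals one with probability tending to one. Fix such an $i$.

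By uniqueness, $\Pi$ is symmetric, so $N\Pi_{jj'}=s_js_{j'}e^{-|x_j-x_{j'}|^2/\epsilon}$ with $s_j^2=N\Pi_{jj}\le1$. The quadratic form of $\mathbf H$ at the vector $(e_i,-e_i)$ therefore equals $2\sum_{j\ne i}\Pi_{ij}\le2e^{-r^2/\epsilon}$. The component of this vector orthogonal to the null vector $(\mathbb 1,-\mathbb 1)$ has squared norm $2-2/N\ge1$. Thus $\lambda_{2N-1}\le2e^{-r^2/\epsilon}$, while $\lambda_1=2/N$. ∎

## 5 Hessian Computation: Truncation, Damping and Iteration Count

Formula (1) is evaluated by truncated SVD in [1] and by damped conjugate gradients in [11]. Theorem 4.4 gives a priori guarantees for truncation, damping and conjugate gradients applied to $\mathbf H$.

**Corollary 5.1.** *Let $M=N$. On the event of Theorem 4.4, the following hold for every $\epsilon$ in the stated range.*

*(a) Truncating the eigenvalues with $\lambda_j\le\zeta\lambda_1$ returns the exact Hessian whenever $\zeta<c\epsilon$. For $C\epsilon\le\zeta\le c$, the number of positive eigenvalues discarded has order $(\zeta/\epsilon)^{d/2}$.*

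*(b) For $\xi>0$, in the positive semidefinite order,*

$$
\Big(1-\frac{CN\xi}\epsilon\Big)\mathcal R^\top\mathbf H^\dagger\mathcal R\preceq\mathcal R^\top(\mathbf H+\xi I)^{-1}\mathcal R\preceq\mathcal R^\top\mathbf H^\dagger\mathcal R .
$$

*(c) In exact arithmetic, conjugate gradients started at zero solve $\mathbf Hw=\mathcal Rz$ to relative accuracy $\delta\in(0,1)$ in the $\mathbf H$-seminorm within $C\epsilon^{-1/2}\log(2/\delta)$ iterations.*

**Proof.** Part (a) follows by counting the indices in (18), since $\lambda_1=2/N$. For (b), the columns of $\mathcal R$ lie in the range of $\mathbf H$, and every positive eigenvalue satisfies $1\ge\lambda/(\lambda+\xi)\ge1-CN\xi/\epsilon$. For (c), the iterates remain in the range of $\mathbf H$. The standard error bound $2\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^n$ after $n$ steps therefore applies, with $\kappa\le C/\epsilon$. ∎

## 6 Conclusion

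For samples from positive Hölder densities on convex bodies, we replaced the unknown spectral gap in (2) by matching upper and lower bounds on every eigenvalue of $\mathbf H$. For clouds of comparable size and $\epsilon$ above the connectivity scale, the condition number has order $1/\epsilon$, uniformly in the number of points.

Three questions remain open. The first is the behavior in the logarithmic window between Theorem 4.4 and Example 4.7. The second is whether Theorem 4.5 holds without the bi-Lipschitz assumption. The third is the extension to other costs, since our dilation and midpoint arguments both use the quadratic structure.

## Appendix A. Proofs of the Auxiliary Lemmas

### A.1 Proof of Lemma 2.2

We use the Vapnik–Chervonenkis relative deviation inequalities [17, Theorem 5.1]. Suppose that a class of sets cuts out at most $J$ subsets of any $2n$ points. Then, with probability at least $1-2\delta$, every set $P$ in the class satisfies

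$$
|\mu(P)-\rho(P)|\le2\sqrt{\max\{\mu(P),\rho(P)\}\,\frac{\log J+\log(4/\delta)}n}.
$$

For intersections of $q$ closed half-spaces, $J\le(2n+1)^{(d+1)q}$. Take $\delta=2^{-q-1}n^{-2}$ and sum the failure probabilities over $q\ge1$. By Young's inequality, with probability at least $1-n^{-2}$,

$$
|\mu(P)-\rho(P)|\le\frac t4\rho(P)+\frac{Cq\log n}{tn}
\tag{21}
$$

for all $q$, all such intersections $P$, and all $t\in(0,1]$.

Let $K\subset\Omega$ be a convex body. By John's theorem, there are affine coordinates in which $B(0,1)\subset K\subset B(0,d)$. The support function $h_K$ is then $d$-Lipschitz and at least one on the unit sphere. For $s\le1/2$, take an $s$-net of the sphere with $q\le(3/s)^d$ points. Let $P$ be the intersection of the half-spaces $\langle x,u\rangle\le h_K(u)$ over the points $u$ of the net.

Every $x\in P$ satisfies $(1-s)|x|\le d$, so $|x|\le2d$. For any unit vector $w$, comparison with the nearest point of the net then gives

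$$
\langle x,w\rangle\le h_K(w)+3ds\le(1+3ds)h_K(w).
$$

Hence $P^-:=(1+3ds)^{-1}P\subset K\subset P$ and $|P\setminus P^-|\le Cs|K|$.

Volume ratios are affine invariant, and $\rho$ is bounded above and below on $\Omega$. Choosing $s=ct$ therefore gives $\rho(P\setminus P^-)\le t\rho(K)/4$ with $q\le Ct^{-d}$. Applying (21) to $P$ and $P^-$ proves the claim for $K$. If $K$ is nonempty with empty interior, apply the result to $(K+\overline B(0,s))\cap\Omega$ and let $s\downarrow0$. ∎

### A.2 Proof of Lemma 3.2

We use Caffarelli's boundary regularity theorem [18]: for densities bounded above and below on convex bodies, the Brenier potentials $\varphi_0$ and $\psi_0$ are $C^{1,\alpha_0}$ up to the boundary for some $\alpha_0\in(0,1]$. Thus $T=\nabla\varphi_0$ and $S=\nabla\psi_0$ are mutually inverse $\alpha_0$-Hölder maps. The function

$$
D_0(x,y)=\varphi_0(x)+\psi_0(y)-\langle x,y\rangle
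$$

is nonnegative and vanishes when $y=Tx$. Put $p=1+1/\alpha_0$.

*Step 1: quantitative monotonicity of $T$.* Let $y=Tx$ and $y'=Tx'$, and set

$$
w=\langle x-x',y-y'\rangle=D_0(x,y')+D_0(x',y).
$$

For $z\in\Omega'$ and $s\in(0,1]$, Taylor expansion of $\psi_0$ at $y$ gives

$$
0\le D_0(x',y+s(z-y))\le w+s\langle x-x',z-y\rangle+Cs^{1+\alpha_0}.
$$

Add the same inequality with the two pairs exchanged and with another point $z'\in\Omega'$. Since $w\ge0$, we obtain

$$
\langle x'-x,z-z'\rangle\le2w/s+Cs^{\alpha_0}.
$$

Because $\Omega'$ contains a ball, the left side can be made at least $c|x-x'|$. Choosing $s$ to be a small multiple of $|x-x'|^{1/\alpha_0}$ gives

$$
\langle x-x',Tx-Tx'\rangle\ge c|x-x'|^p.
$$

Now let $(x,y)\in\Omega\times\Omega'$ be arbitrary, and put $z=(x+Sy)/2$. The tangent inequalities for $\varphi_0$ at $z$ and at $Sy$ yield

$$
D_0(x,y)\ge\langle Tz-y,x-z\rangle=\langle Tz-y,z-Sy\rangle\ge c|x-Sy|^p .
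\tag{22}
$$

*Step 2: $D$ and $D_0$ are small on average.* Let $(x_0,y_0)$ maximize $k$. Restricting (3) to $B(x_0,\sqrt\tau)$ and using (8), we get $1\ge c\,m\,\tau^{d/2}e^{-C/\sqrt\tau}$. Hence $\tau\log m\le C\sqrt\tau$. Relative entropy is nonnegative, so

$$
\int D\,d\Pi=\tau\log m-\tau\int\log k\,d\Pi\le C\sqrt\tau .
$$

For a continuous convex function $f$ on $\Omega$, apply (6) to $\max f-f$ with $t=\eta^{1/(d+2)}\le\tau^{1/6}$. This gives

$$
\Big|\int f\,d\mu-\int f\,d\rho\Big|\le2\tau^{1/6}\operatorname{osc}f,
$$

and the same holds for $\nu$ and $\rho'$. Up to a constant, $D_0-D$ equals $(\varphi_0-\varphi)(x)+(\psi_0-\psi)(y)$. All four potentials are convex with oscillation at most $C$. Therefore

$$
\int(D_0-D)\,d\Pi\le\int(D_0-D)(x,Tx)\,d\rho+C\tau^{1/6}\le C\tau^{1/6}.
$$

It follows that $\int(D+D_0)\,d\Pi\le C\tau^{1/6}$.

*Step 3: the pointwise bound.* Fix $(x,y)$, and let $z=(x+Sy)/2$ and $r=\tau^{1/(12d)}$. By (8) and Step 2, there is a pair $(\tilde x,\tilde y)$ with $|\tilde x-z|\le r$ and $(D+D_0)(\tilde x,\tilde y)\le C\tau^{1/12}$. By (22) and the Hölder continuity of $T$, there is a constant $\beta_1>0$ with

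$$
D(\tilde x,\tilde y)+|\tilde x-z|+|\tilde y-Tz|\le C\tau^{\beta_1}.
$$

The definition of $D$ and its nonnegativity give

$$
\langle\tilde y-y,x-\tilde x\rangle=D(x,y)+D(\tilde x,\tilde y)-D(x,\tilde y)-D(\tilde x,y)\le D(x,y)+C\tau^{\beta_1}.
$$

Replacing $(\tilde x,\tilde y)$ by $(z,Tz)$ changes the left side by at most $C\tau^{\beta_1}$. Thus (22) yields

$$
|x-Sy|^p\le C(D(x,y)+\tau^{\beta_1}).
$$

Finally, $|y-Tx|\le C|Sy-x|^{\alpha_0}$ and $D\le C$, so the lemma holds for a sufficiently small $\beta_0$. ∎

## Appendix B. Proof of Theorem 4.5

By Lemma 2.2 and the Borel–Cantelli lemma, almost surely Assumption 2.3 holds for all large $M$, with $\omega\to0$. By Lemma 4.2, it suffices to prove

$$
\tilde\gamma_\ell/\tau\to\Lambda_\ell.
$$

Indeed, as $\gamma_\ell\to0$, the smaller root of (20) is $(1+o(1))\gamma_\ell/(M+N)$, and $\lambda_1=(M+N)/(MN)$. We follow the variational scheme used for graph Laplacians in [19].

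*Step 1: convergence of the potentials.* By Theorem 3.1, the conditional probability given $x$ of the event $D(x,y)\ge\tau^{1/4}$ is at most $m\,e^{-\tau^{-3/4}}\le C\tau^2$. Off this event, Lemma 3.2 gives $|y-Tx|\le C\tau^{\beta_0/4}$. Hence $\nabla\varphi\to T$ uniformly on $\Omega$. Moreover, uniformly in $x$,

$$
\mathbb E_x|y-\nabla\varphi(x)|^4\le o(1)\,\tau\operatorname{tr}\nabla^2\varphi(x)+C\tau^2 .
\tag{23}
$$

Write $A=\nabla T$. This matrix field is symmetric, and $cI\preceq A\preceq CI$ almost everywhere. For every continuous matrix field $G$ on $\Omega$,

$$
\int_\Omega\operatorname{tr}(G\,\nabla^2\varphi)\,dx\to\int_\Omega\operatorname{tr}(GA)\,dx .
\tag{24}
$$

For smooth $G$, this follows from the divergence theorem and the uniform convergence of $\nabla\varphi$ up to the boundary. It extends to continuous $G$ by (5).

*Step 2: the upper limit.* Let $v$ be smooth on $\mathbb R^d$, and restrict it to the points $y_j$. Expand $v(y)$ to first order about $\nabla\varphi(x)$. By (23) and (5), the remainder $R$ satisfies $\int\mathbb E_xR^2\,d\rho=o(\tau)$. Hence (4) and (24) give

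$$
\frac{\widetilde{\mathcal Q}(v)}\tau\to\int\langle A\,\nabla v(T),\nabla v(T)\rangle\,d\rho=\mathcal Q_0(v\circ T).
$$

Also $\|v\|^2_{\tilde\nu}=\int\mathbb E_xv^2\,d\rho\to\int(v\circ T)^2d\rho$.

Since $T$ is bi-Lipschitz and $\Omega'$ is convex, the functions $v\circ T$ are dense in $H^1(\operatorname{int}\Omega)$. The min-max principle, applied to $(\ell+1)$-dimensional spaces of such functions, gives $\limsup\tilde\gamma_\ell/\tau\le\Lambda_\ell$.

*Step 3: compactness.* Pass to a subsequence along which $\tilde\gamma_\ell/\tau$ tends to its lower limit $\Lambda$. Let $v_0,\dots,v_\ell$ be $\tilde\nu$-orthonormal eigenvectors for $\tilde\gamma_0,\dots,\tilde\gamma_\ell$, and put $u_i(x)=\mathbb E_xv_i$. Then

$$
\int u_iu_{i'}\,d\rho=(1-\tilde\gamma_i)\,\delta_{ii'}\to\delta_{ii'} .
$$

Cut $\Omega$ into convex cells by a fixed grid of mesh $s$. On each cell, $\varphi$ oscillates by at most $Cs$. Lemma 4.3 shows that $u_i$ lies within $L^2$-distance $C(s\tilde\gamma_\ell/\tau)^{1/2}$ of the functions that are constant on each cell. These functions form a fixed finite-dimensional space. Since $s$ is arbitrary and the $u_i$ are bounded in $L^2(\rho)$, each sequence $u_i$ is precompact. Along a further subsequence, they converge to orthonormal limits $u_0^\infty,\dots,u_\ell^\infty$.

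*Step 4: the lower limit.* Let $u=\sum_it_iu_i$ with $\sum_it_i^2=1$, and let $u^\infty$ be its limit. For every smooth vector field $\xi$ with compact support in $\operatorname{int}\Omega$, inequality (17) and completion of the square give

$$
\frac{\tilde\gamma_\ell}\tau\ge\int\langle(\nabla^2\varphi)^{-1}\nabla u,\nabla u\rangle\,d\rho\ge\int_\Omega\Big(-2u\operatorname{div}\xi-\frac{\langle\nabla^2\varphi\,\xi,\xi\rangle}\rho\Big)dx .
$$

Passing to the limit with (24), we obtain

$$
\Lambda\ge\int_\Omega\Big(-2u^\infty\operatorname{div}\xi-\frac{\langle A\xi,\xi\rangle}\rho\Big)dx .
$$

Taking the supremum over $\xi$ shows that $u^\infty\in H^1(\operatorname{int}\Omega)$ and $\mathcal Q_0(u^\infty)\le\Lambda$. This holds on the unit sphere of an $(\ell+1)$-dimensional subspace of $L^2(\rho)$, so $\Lambda_\ell\le\Lambda$. ∎
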